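\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\renewcommand{\P}{\mathbb P}
\renewcommand{\phi}{\varphi}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bh}{\boldsymbol h}
\newcommand{\be}{\boldsymbol e}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I_\alpha}

\title{Exact confidence intervals for randomized experiments with binary outcomes in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
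In a completely randomized experiment with $n$ subjects and a binary outcome, inverting permutation tests gives a confidence interval for the average causal effect that is valid at every sample size. Aronow, Chang, and Lopatto computed this interval with $O(n\log n)$ tests when the two arms are equal, and approximated it with the equivalent of $O(n^2)$ Monte Carlo tests when they are not. We show that, at a fixed confidence level, $O(\log n)$ tests suffice for every fixed allocation ratio, such as $2{:}1$ or $9{:}1$. For arbitrary arm sizes with bounded ratio, we compute the interval exactly and deterministically in $O(n\log^6 n)$ arithmetic operations, including the evaluation of all $p$-values. In the cost model of the earlier work, this is the price of drawing $O(\log^6 n)$ random assignments. Both results rest on a maximum principle for permutation $p$-values that does not require equal arms.
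\end{abstract}

\section{Introduction}

A randomized experiment often records one bit per subject: the patient recovered or did not, the customer bought or did not. Its two arms are frequently of different sizes. A drug trial may allocate subjects in the ratio $2{:}1$, and an online experiment may expose only a tenth of its users to a new feature.

For such data, the randomization alone justifies a confidence interval for the average causal effect. This article is about the cost of computing that interval. We recall the statistical setting and the interval, and then describe the known algorithms and our results.

\subsection{Statistical Background}

We use Neyman's model. Subject $i$ has fixed potential outcomes $y_i(1),y_i(0)\in\{0,1\}$. A uniformly random set of $m$ of the $n$ subjects is treated, where $0<m<n$. We observe $y_i(1)$ for the treated subjects and $y_i(0)$ for the others. The target is the sample average treatment effect
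\[
\tau=\frac1n\sum_{i=1}^n\big(y_i(1)-y_i(0)\big),
\]
and the difference $T$ between the two observed means estimates it without bias. Large-sample intervals for $\tau$ combine a normal approximation with an upper bound on the variance of $T$ \cite{Rob88,AGL14}. They carry no guarantee at a given $n$.

\subsection{Permutation Intervals}

Rigdon and Hudgens \cite{RH15} obtained such a guarantee as follows. Each way of filling in the unobserved outcomes determines a value of $\tau$ and the distribution of $|T-\tau|$. A \emph{permutation test} accepts the completed table if, under this distribution, a deviation at least as large as the observed one has probability at least $\alpha$. The interval $\cI$ is the convex hull of the effects of the accepted tables. Since the true table is accepted with probability at least $1-\alpha$, the interval has the nominal coverage.

\subsection{Algorithmic Perspective and Main Results}

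The construction in \cite{RH15} uses $O(n^4)$ tests. For balanced experiments ($n=2m$), Li and Ding \cite{LD16} lowered this to $O(n^2)$, and the main theorem of Aronow, Chang, and Lopatto \cite[Theorem 4.1]{ACL25} lowered it to $4n\log_2n$ for $n\ge15$. For unequal arms, \cite{ACL25} gives a Monte Carlo approximation that takes $O(Mn^3)$ operations with $M$ draws per test. One such test costs $O(Mn)$, so this is counted there as $O(n^2)$ tests.

More recently, Zhang \cite{Zha26} showed that $O(\log n)$ tests and $O(n\log^2n)$ operations suffice for balanced Bernoulli designs and for matched pairs. His argument uses symmetry and the independence of the assignments, and he contrasts his bound with the one known for complete randomization. Stratified designs are treated in \cite{LSS25}. For the single hypothesis $\tau=0$ in a balanced experiment, Fisher's exact test is shown to be valid in \cite{SDT26}; that procedure does not compute $\cI$.

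We prove three results for complete randomization. Each algorithm is deterministic and returns exactly $\cI$ on every data set.

First, for fixed $\alpha$ and any fixed value of $m/n$, the interval can be found with $O(\log n)$ permutation tests (Theorem~\ref{t:ratio}). At a fixed level, this removes the factor $n$ from the main theorem of \cite{ACL25} and also removes its assumption of equal arms.

Second, suppose only that $\alpha$ is fixed and that $m/n$ stays away from $0$ and $1$. Then the whole computation, $p$-values included, takes $O(n\log^6n)$ operations (Theorem~\ref{t:general}). In the accounting of \cite{ACL25}, the number of effective tests falls from $O(n^2)$ to $O(\log^6n)$, and the Monte Carlo error disappears.

Third, with constants that depend on nothing, $O(n\log^5n)$ operations suffice for balanced experiments and $O(n^2\log^5n)$ for all experiments (Theorem~\ref{t:uniform}).

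As in \cite{ACL25,Zha26}, an arithmetic operation has unit cost, so the operation counts are not bounds on bit complexity. We have not evaluated the constants in the first two results.

It is a familiar large-sample idea that the least favorable table should have the largest variance; see, for example, \cite{FMGS16}. This does not settle the exact problem. If the test statistic, measured in subjects, has standard deviation $\sigma$, then neighboring tables have Gaussian $p$-values that differ by $O(\sigma^{-2})$, while lattice effects can be of order $\sigma^{-1}$. We compare a table with a weighted average of three of its neighbors, and choose the weights so that the lattice effects cancel. This confines the search to the boundary of the set of possible tables.

\subsection{Outline}

Section~\ref{s:prelim} fixes notation and states the earlier results that we use. Section~\ref{s:basic} reduces the problem to a small number of one-parameter families of tables. Section~\ref{s:ratio} treats fixed allocation ratios, and Section~\ref{s:general} treats general experiments. Section~\ref{s:open} lists open problems. The proofs for Sections \ref{s:basic} through \ref{s:general} are in Appendices \ref{a:basic} through \ref{a:general}.

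\section{Preliminaries}\label{s:prelim}

\subsection{Notation}

A subject has \emph{type} $ab$ if its outcomes under treatment and control are $a$ and $b$. A table is summarized by its \emph{count vector} $\bv=(v_{11},v_{10},v_{01},v_{00})$. Its effect is $k/n$, where $k=v_{10}-v_{01}$. Let $n_{zy}$ be the number of subjects observed in arm $z$ with outcome $y$, where $z=1$ is treatment. Thus $T=n_{11}/m-n_{01}/(n-m)$.

A count vector is \emph{possible} if it belongs to a table that agrees with the data. The \emph{slice} $\cP_k$ consists of the possible vectors with $v_{10}-v_{01}=k$. It is nonempty exactly when $-(n_{10}+n_{01})\le k\le n_{11}+n_{00}$, and we consider only such integers $k$.

Set $\rho=m/n$ and $\beta=\rho(1-\rho)$. Let $q$ be the denominator of $\rho$ in lowest terms, so that $2\le q\le n$. The \emph{score} of type $ab$ is $g_{ab}=(1-\rho)a+\rho b$. For a count vector $\bv$ with any total, let $\bar g(\bv)$ be its mean score, and put
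\[
\sigma^2(\bv)=\beta\sum_{a,b}v_{ab}\big(g_{ab}-\bar g(\bv)\big)^2 .
\]

Take a table with count vector $\bv$ and scores $g_1,\dots,g_n$, and an assignment $Z\in\{0,1\}^n$. Let $S_1$ and $S_0$ be the numbers of outcomes equal to $1$ that would be seen in the two arms. Expanding the scores gives
\begin{equation}\label{e:W}
W:=\sum_{i=1}^n(Z_i-\rho)g_i=(1-\rho)S_1-\rho S_0-\beta k .
\end{equation}
When $Z$ is uniform among assignments with $m$ treated subjects, $W$ has mean zero and variance $n\sigma^2(\bv)/(n-1)$. The permutation $p$-value is
\[
p(\bv)=\P\left(\Big|\frac{S_1}{m}-\frac{S_0}{n-m}-\frac kn\Big|\ge\Big|T-\frac kn\Big|\right)=\P\big(|W|\ge D\big),\qquad D=D(k)=\beta|nT-k| .
\]
A permutation test reports whether $p(\bv)\ge\alpha$, in which case $\bv$ is \emph{accepted}. We call $k$ \emph{compatible} if $\cP_k$ contains an accepted vector. Then $\cI$ is the convex hull of the numbers $k/n$ with $k$ compatible. Exchanging the two arms, or the two outcome labels, preserves $p$ and $\sigma$ and changes the signs of $k$ and $T$.

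An \emph{operation} is an arithmetic operation or a comparison, or the rounding of a number of size $n^{O(1)}$. We write $\Phi$ for the standard normal distribution function and $z=\Phi^{-1}(1-\alpha/2)$. When $\alpha$ is fixed, we regard $z$ as given; accuracy $1/n$ is enough. Finally, $\|\omega\|$ is the distance from $\omega$ to $2\pi\Z$.

\subsection{Previous Work}

\subsubsection{Li and Ding}

The first lemma is the criterion of \cite{LD16}, with its maximum and minimum written out as separate inequalities.

\begin{lem}[{\cite[Theorem 1]{LD16}}]\label{l:possible}
An integer vector $\bv$ with sum $n$ is possible if and only if
\begin{equation}\label{e:possible}
\begin{aligned}
0&\le v_{11}\le n_{11}+n_{01}, & 0&\le v_{10}\le n_{11}+n_{00}, & n_{11}&\le v_{11}+v_{10}\le n-n_{10},\\
0&\le v_{00}\le n_{10}+n_{00}, & 0&\le v_{01}\le n_{10}+n_{01}, & n_{01}&\le v_{11}+v_{01}\le n-n_{00}.
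\end{aligned}
\end{equation}
\end{lem}

\begin{lem}[{\cite[Theorem A.4]{LD16}}]\label{l:interval}
If $n=2m$, the compatible values of $k$ are consecutive integers.
\end{lem}

\subsubsection{Aronow, Chang, and Lopatto}

Put $\be=(1,-1,-1,1)$. The algorithm of \cite{ACL25} for balanced experiments is built on the following monotonicity property, which is also the starting point for our maximum principle.

\begin{lem}[{\cite[Lemmas 3.1 and 4.2]{ACL25}}]\label{l:acl}
Let $n=2m$. Then $T\in\cI$. If $\min(v_{10},v_{01})\ge1$ and $\max(v_{10},v_{01})\ge2$, then $p(\bv+\be)\ge p(\bv)$.
\end{lem}

\subsubsection{H\"oglund}

We use the Berry--Esseen theorem for sampling without replacement.

\begin{lem}[\cite{Hog78}]\label{l:be}
Let $\eta>0$. There is a constant $C=C(\eta)$ such that, if $\eta\le\rho\le1-\eta$ and $\sigma=\sigma(\bv)>0$, then
\[
\sup_x\big|\P(W\le x\sigma)-\Phi(x)\big|\le C\,\frac{\sum_i|g_i-\bar g|^3}{\big(\sum_i(g_i-\bar g)^2\big)^{3/2}}\le\frac C\sigma .
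\]
\end{lem}

\section{Basic Properties}\label{s:basic}

A slice is the set of lattice points in a polygon. The \emph{depth} of $\bv\in\cP_k$ is the smallest slack among the twelve inequalities \eqref{e:possible}. A \emph{line of order $j$} is the set of $\bv\in\cP_k$ for which one specified inequality has slack $j$. A slice has at most twelve lines of each order. Each line is an arithmetic progression whose step is $\be$ or one of
\[
\bh_1=(1,0,0,-1),\qquad \bh_2=(2,-1,-1,0),\qquad \bh_3=(0,1,1,-2).
\]
A step $\be$ preserves the mean score, and a step $\bh_i$ increases it by $1/n$. With $(\mu_1,\mu_2,\mu_3)=(\frac12,\frac12+\beta,\frac12-\beta)$, direct calculation gives
\begin{equation}\label{e:quad}
\sigma^2(\bv+t\be)=\sigma^2(\bv)+2\beta^2t,\qquad
\sigma^2(\bv+t\bh_i)=\sigma^2(\bv)+2\beta t\big(\mu_i-\bar g(\bv)\big)-\frac{\beta t^2}{n}.
\end{equation}
The \emph{peak} of a line is a point of it that maximizes $\sigma$, with ties broken arbitrarily. The ends and the peak of a line can be found in $O(1)$ operations. By the first identity in \eqref{e:quad}, a maximizer $\bv^*_k$ of $\sigma$ on $\cP_k$ has depth zero, so it too can be found in $O(1)$ operations.

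For the rest of this section, fix $\alpha\in(0,1)$ and $\eta\in(0,\frac12]$, and assume $\eta\le\rho\le1-\eta$. All constants depend only on $\alpha$ and $\eta$. The proofs are in Appendix~\ref{a:basic}.

The first two statements say that the normal approximation finds the interval up to a bounded number of grid points.

\begin{lem}\label{l:threshold}
There is a constant $B$ such that $D\le z\sigma(\bv)+B$ if $\bv$ is accepted, and $D\ge z\sigma(\bv)-B$ if $\bv$ is rejected.
\end{lem}

\begin{prop}\label{p:window}
Using $O(\log n)$ operations and no tests, one can divide the values of $k$ into $O(1)$ intervals of compatible values, $O(1)$ intervals of incompatible values, and a set $\mathcal U$ of $O(1)$ undecided values.
\end{prop}

An undecided slice may still contain on the order of $n^2$ vectors. The next proposition reduces it to a few lines.

\begin{prop}[Maximum principle]\label{p:max}
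There is a constant $K$ with the following property. Suppose that $k$ is compatible and that $\bv^*_k$ is rejected. Then every maximizer $\bv$ of $p$ on $\cP_k$ satisfies $|D-z\sigma(\bv)|\le B$ and has depth at most $K\log^2q$.
\end{prop}

The proof shows that a deeper maximizer would satisfy
\begin{equation}\label{e:submean}
p(\bv)<\lambda\,p(\bv+\be-\bh_1)+(1-2\lambda)\,p(\bv+\be)+\lambda\,p(\bv+\be+\bh_1)
\end{equation}
for $\lambda=0$ or for $\lambda=\beta$, which is impossible. The choice $\lambda=0$ is the move of Lemma~\ref{l:acl}. We use $\lambda=\beta$ when the types $11$ and $00$ dominate. The lattice effects are then governed by $S_1+S_0$. Under independent assignments, one subject of type $10$ and one of type $01$ together contribute $0$, $1$, or $2$ to this sum, with probabilities $\beta$, $1-2\beta$, and $\beta$. The mixture in \eqref{e:submean} reproduces this distribution.

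\section{Experiments with a Fixed Allocation Ratio}\label{s:ratio}

We now state our bound on the number of tests. It is proved in Appendix~\ref{a:ratio}.

\begin{thm}\label{t:ratio}
Fix $\alpha\in(0,1)$ and a rational number $\rho\in(0,1)$. There is a constant $C=C(\alpha,\rho)$ such that, whenever $m=\rho n$ and for all observed data, $\cI$ can be constructed with at most $C\log n$ permutation tests and $C\log n$ further operations.
\end{thm}

Since $q$ is now a constant, Section~\ref{s:basic} leaves a bounded number of lines. Away from the ends of a line, the $p$-value rises and falls with $\sigma$, provided that we move $q$ steps at a time. This leads to the next lemma.

\begin{lem}\label{l:line}
In the setting of Theorem~\ref{t:ratio}, there is a constant $K'=K'(\alpha,\rho)$ with the following property. Suppose that the maximum of $p$ on a line $\cL$ is attained at a vector $\bv$ with $|D-z\sigma(\bv)|\le B$. Then this maximum is attained within $K'\log n$ steps of an end or the peak of $\cL$.
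\end{lem}

\begin{alg}\label{alg:ratio}
The input is $\alpha$ and the observed counts, and the output is an interval.
\begin{enumerate}
\item Divide the values of $k$ as in Proposition~\ref{p:window}.
\item For each $k\in\mathcal U$, test $\bv^*_k$. On each line of order at most $K\log^2q$ in $\cP_k$, also test the vectors within $K'\log n$ steps of an end or the peak. Declare $k$ compatible if any of these tests accepts.
\item Return the convex hull of the numbers $k/n$ for which $k$ was found compatible in Step 1 or Step 2.
\end{enumerate}
\end{alg}

\section{General Experiments}\label{s:general}

For general $m$, the denominator $q$ can be as large as $n$, and Lemma~\ref{l:line} is not available. Proposition~\ref{p:max} still leaves only $O(\log^2n)$ lines. We therefore compute every $p$-value on them.

\subsection{Algorithm}

The next lemma handles a whole line at an average cost that is polylogarithmic when the line is long. It makes no assumption on $m$.

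\begin{lem}\label{l:batch}
The exact values of $p$ at all points of a line can be computed in $O(n\log^4n)$ operations, with an absolute constant.
\end{lem}

The idea is that the difference of two consecutive $p$-values is a sum along the edge of the rejection region. Its terms obey a linear recurrence of order three, whose coefficients are rational functions of the position on the line. Fast polynomial arithmetic runs this recurrence for all positions at once. This way of evaluating recurrences is standard in computer algebra \cite{CC88,DHR97,Joh13}. Our task is to derive the recurrence and to avoid its singularities.

\begin{alg}\label{alg:general}
Proceed as in Algorithm~\ref{alg:ratio}, with Step 2 replaced by the following. For each $k\in\mathcal U$, use Lemma~\ref{l:batch} to compute $p$ on every line of order at most $K\log^2q$ in $\cP_k$. Declare $k$ compatible if one of these values is at least $\alpha$.
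\end{alg}

\subsection{Analysis}

The following theorems and Lemma~\ref{l:batch} are proved in Appendix~\ref{a:general}.

\begin{thm}\label{t:general}
Fix $\alpha\in(0,1)$ and $\eta\in(0,\frac12]$. For all $n$ and $m$ with $\eta\le m/n\le1-\eta$ and all observed data, Algorithm~\ref{alg:general} returns $\cI$ after at most $C(\alpha,\eta)\,n\log^6n$ operations.
\end{thm}

Lemma~\ref{l:batch} also gives bounds that are uniform in the level and the design. The algorithms behind them use none of the constants $B$, $K$, $K'$.

\begin{thm}\label{t:uniform}
For every $\alpha\in(0,1)$ and all observed data, $\cI$ can be computed deterministically
\begin{enumerate}
\item in $O(n\log^5n)$ operations if $n=2m$;
\item in $O(n^2\log^5n)$ operations for any $0<m<n$.
\end{enumerate}
The implied constants are absolute.
\end{thm}

\begin{remark}
The algorithms of this section call no separate testing routine. They compute $p$-values as exact fractions, so a tie $p(\bv)=\alpha$ is decided correctly. These fractions can have on the order of $n$ digits.
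\end{remark}

\section{Open Problems}\label{s:open}

First, Theorem~\ref{t:general} shares work between tests. We do not know whether polylogarithmically many separate tests, with polylogarithmic additional work, suffice when $m/n$ has a large denominator. A related question is whether $\cI$ can always be found in nearly linear bit complexity.

Second, Algorithms \ref{alg:ratio} and \ref{alg:general} need explicit and reasonably small values of $B$, $K$, and $K'$ before they can be implemented.

Third, our maximum principle assumes a fixed level and arms of comparable size. A version without these assumptions would be a step toward making the second part of Theorem~\ref{t:uniform} nearly linear.

\appendix

\section{Proofs for Section~\ref{s:basic}}\label{a:basic}

In this appendix, the positive constants $C$ and $\kappa$ may change from line to line. They and all implied constants depend only on $\alpha$ and $\eta$, and in particular not on $K$. We write $x\asymp y$ if $\kappa y\le x\le Cy$.

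\subsection{Proof of Lemma~\ref{l:threshold}}

\begin{proof}
Write $\sigma=\sigma(\bv)$. Lemma~\ref{l:be} gives $|p(\bv)-2\Phi(-D/\sigma)|\le C/\sigma$. Choose $B_0$ with $2\Phi'(z+1)B_0>C$, and suppose first that $\sigma\ge B_0$. If $D>z\sigma+B_0$, then
\[
p(\bv)\le\alpha-2\Phi'(z+1)B_0/\sigma+C/\sigma<\alpha .
\]
If $0\le D<z\sigma-B_0$, then in the same way $p(\bv)\ge\alpha+2\Phi'(z)B_0/\sigma-C/\sigma>\alpha$.

Now suppose that $\sigma<B_0$. Then $D\ge0\ge z\sigma-zB_0$. If $\bv$ is accepted, Chebyshev's inequality gives $D\le B_0\sqrt{2/\alpha}$. Hence $B=B_0\max(1,z,\sqrt{2/\alpha})$ works in all cases.
\end{proof}

\subsection{Proof of Proposition~\ref{p:window}}

\begin{proof}
Put $G(k)=D(k)-z\sigma(\bv^*_k)$. By Lemma~\ref{l:threshold}, $k$ is incompatible if $G(k)>B$ and compatible if $G(k)<-B$. The sign of $G(k)$ can be found in $O(1)$ operations by comparing squares.

Any possible table can be moved to an adjacent nonempty slice by changing one unobserved outcome. This alters one score, so it changes $\sigma^2=\beta\min_{x\in[0,1]}\sum_i(g_i-x)^2$ by at most $1$. Therefore $|\sigma(\bv^*_k)-\sigma(\bv^*_{k'})|\le|k-k'|^{1/2}$. For $nT\le k<k'$, it follows that
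\[
G(k')-G(k)\ge\beta(k'-k)-z(k'-k)^{1/2}.
\]
Choose a constant integer $R_0$ such that the right side exceeds $B$ whenever $k'-k\ge R_0$.

Consider the range of values $k\ge nT$. Treat $G$ as negative just below this range and positive just above it. Bisection finds, in $O(\log n)$ steps, an integer $k_0$ with $G(k_0)\le0<G(k_0+1)$; monotonicity of $G$ is not needed for this. Within the range, every $k\le k_0-R_0$ has $G(k)<-B$, and every $k\ge k_0+1+R_0$ has $G(k)>B$. At most $2R_0$ values remain. The range $k\le nT$ is symmetric.
\end{proof}

\subsection{Preliminary Results}

We represent complete randomization by conditioning independent assignments on their sum, as Erd\H{o}s and R\'enyi did \cite{ER59}. Define
\[
\chi(\omega)=e^{-i\rho\omega}\big(1-\rho+\rho e^{i\omega}\big),\qquad \omega_{ab}=\theta+g_{ab}\phi,\qquad \Pi_{\bv}(\theta,\phi)=\prod_{a,b}\chi(\omega_{ab})^{v_{ab}} .
\]
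If the $Z_i$ are independent Bernoulli$(\rho)$ variables, $\Pi_{\bv}$ is the characteristic function of $(\sum_iZ_i-m,\,W)$. Since $|\chi(\omega)|^2=1-4\beta\sin^2(\omega/2)$,
\begin{equation}\label{e:decay}
|\chi(\omega)|\le\exp(-\kappa\|\omega\|^2).
\end{equation}
By Stirling's formula, the probability that $\sum_iZ_i=m$ is $b_n=(2\pi\beta n)^{-1/2}(1+O(1/n))$.

By \eqref{e:W}, $W$ takes values in $\Lambda=q^{-1}\Z-\beta k$, which is the same set for all vectors in a slice. Fourier inversion gives
\[
1-p(\bv)=\frac1{4\pi^2b_n}\int_{-\pi q}^{\pi q}\int_{-\pi}^{\pi}H(\phi)\,\Pi_{\bv}(\theta,\phi)\,d\theta\,d\phi,
\]
where
\begin{equation}\label{e:H}
H(\phi)=\frac1q\sum_{x\in\Lambda,\ |x|<D}e^{-ix\phi}=e^{-ix_0\phi}\,\frac{\sin(D'\phi)}{q\sin(\phi/2q)}
\end{equation}
for some real $x_0$ and $D'$ with $|x_0|\le1$ and $|D'-D|\le1$. The integrand has period $2\pi$ in $\theta$ and period $2\pi q$ in $\phi$. For $|\phi|\le\pi q$, we have $|H(\phi)|\le\pi/|\phi|$.

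A \emph{comparison at $\bv$} consists of at most four vectors $\bv^{(j)}$ in the slice of $\bv$, at bounded distance from $\bv$, and coefficients $c_j\in[-1,1]$ with sum zero. Let $\bu$ be the coordinatewise minimum of the $\bv^{(j)}$, and set
\[
Q=\sum_jc_j\Pi_{\bv^{(j)}-\bu},\qquad \gamma=\sum_jc_j\,\sigma^2(\bv^{(j)}).
\]
Then
\begin{equation}\label{e:compare}
\sum_jc_j\,p(\bv^{(j)})=-\frac1{4\pi^2b_n}\iint\operatorname{Re}\big(HQ\,\Pi_{\bu}\big)\,d\theta\,d\phi .
\end{equation}
In the next lemma, the constants may also depend on the bound for the distance.

\begin{lem}\label{l:central}
Suppose that $\sigma=\sigma(\bv)$ exceeds a sufficiently large constant and that $|D-z\sigma|\le B$. Then the region $|\phi|\le1$ contributes
\[
\gamma\,z\Phi'(z)\,\sigma^{-2}+O\big(|\gamma|\sigma^{-3}+\sigma^{-4}\big)
\]
to the right side of \eqref{e:compare}.
\end{lem}

\begin{proof}
Let $\psi=\theta+\bar g(\bu)\phi$. By periodicity, we may integrate over $|\psi|\le\pi$. Write $n'=n-O(1)$ for the total of $\bu$, and note that $\sigma^2(\bu)=\sigma^2+O(1)$ and $\sigma^2\le n$. Define $r\ge0$ by
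\[
r^2=\beta\sum_{a,b}u_{ab}\,\omega_{ab}^2=\beta n'\psi^2+\sigma^2(\bu)\phi^2 .
\]
Then $\psi$, $\phi$, and all the $\omega_{ab}$ are $O(r/\sigma)$, and
\begin{equation}\label{e:volume}
b_n^{-1}\iint e^{-\kappa r^2}\,d\psi\,d\phi=O(\sigma^{-1}).
\end{equation}
We expand the three factors of the integrand. Powers of $r$ will be absorbed into $e^{-\kappa r^2}$ by decreasing $\kappa$.

Near zero, $\log\chi(\omega)=-\beta\omega^2/2+ic\,\omega^3+O(\omega^4)$ with $c$ real. Put $A=c\sum u_{ab}\omega_{ab}^3$, which is real and $O(r^3/\sigma)$. We claim that
\begin{equation}\label{e:E1}
\Pi_{\bu}=e^{-r^2/2}(1+iA)+O\big(\sigma^{-2}e^{-\kappa r^2}\big).
\end{equation}
If $r\le\delta\sigma$ for a small constant $\delta$, this follows from $\Pi_{\bu}=\exp(-r^2/2+iA+O(r^4/\sigma^2))$. If $r>\delta\sigma$, then $\Pi_{\bu}$ and the main term are each within the error bound, by \eqref{e:decay} and $|\omega_{ab}|\le\pi+1$.

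The function $Q$ has bounded derivatives of each order. It vanishes when $\phi=0$, because its products have equally many factors and $\sum c_j=0$. Changing the signs of both variables conjugates $Q$, so its Taylor terms of even degree are real and those of odd degree are imaginary. Since $\chi(\omega)=1-\beta\omega^2/2+O(|\omega|^3)$, it has no linear term, and its quadratic term is $-\frac\beta2\sum_jc_j\sum_{a,b}v^{(j)}_{ab}\omega_{ab}^2$. Therefore
\begin{equation}\label{e:E2}
Q=\phi\Big(-\tfrac12(\gamma_{\bu}\phi+\gamma'\psi)+iQ_2+O(r^3/\sigma^3)\Big),
\end{equation}
where $Q_2=O(r^2/\sigma^2)$ is real, $\gamma'$ and $\gamma_{\bu}$ are real and bounded, and
\begin{equation}\label{e:gammau}
\gamma_{\bu}=\beta\sum_jc_j\sum_{a,b}v^{(j)}_{ab}\big(g_{ab}-\bar g(\bu)\big)^2=\gamma+O(1/n).
\end{equation}
The last equality holds because $\bar g(\bv^{(j)})-\bar g(\bu)=O(1/n)$.

Finally, \eqref{e:H} gives $\phi H(\phi)=2\sin(D'\phi)\big(1-ix_0\phi+O(\phi^2)\big)$. In each of the three expansions, the first correction is imaginary. Hence
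\[
-\operatorname{Re}\big(HQ\,\Pi_{\bu}\big)=(\gamma_{\bu}\phi+\gamma'\psi)\sin(D'\phi)\,e^{-r^2/2}+O\big(\sigma^{-3}e^{-\kappa r^2}\big).
\]
By \eqref{e:volume}, the error contributes $O(\sigma^{-4})$. Extending the integral of the main term to the whole plane costs $O(e^{-\kappa\sigma^2})$. The term containing $\gamma'$ is odd in $\psi$ and integrates to zero. What remains is a Gaussian integral, and it contributes
\[
\big(1+O(1/n)\big)\,\frac{\gamma_{\bu}}{\sigma^2(\bu)}\,x\Phi'(x),\qquad x=\frac{D'}{\sigma(\bu)}=z+O(\sigma^{-1}).
\]
The lemma now follows from \eqref{e:gammau}.
\end{proof}

\subsection{Proof of Proposition~\ref{p:max}}

\begin{proof}
Write $\sigma=\sigma(\bv)$ and $\sigma_*=\sigma(\bv^*_k)$. Since $\bv$ is accepted and $\bv^*_k$ is rejected, Lemma~\ref{l:threshold} gives $z\sigma_*-B\le D\le z\sigma+B$. Thus
\begin{equation}\label{e:nearmax}
|D-z\sigma|\le B,\qquad \sigma_*^2-\sigma^2\le C(\sigma+1).
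\end{equation}
Suppose that the depth of $\bv$ exceeds $K\log^2q$. Then so do all four counts $v_{ab}$. As $\sigma^2\ge\frac\beta2\min(v_{11},v_{00})$, we can make $\sigma$ as large as we wish by increasing $K$. We derive a contradiction in three steps.

\medskip\noindent\emph{Step 1: Two dominant types.}
Put $\nu=\min(v_{10},v_{01})$. We claim that
\begin{equation}\label{e:dominant}
\max(v_{11},v_{00})\ge\nu/20 .
\end{equation}
Suppose not. All but $3\nu$ subjects then have the same score, so $\sigma^2\le3\nu$, and \eqref{e:nearmax} gives $\sigma_*^2-\sigma^2\le C\sqrt\nu$. Let $j=\lfloor\nu/20\rfloor$. We find a vector in $\cP_k$ at which $\sigma^2$ is larger by at least $\kappa j$, which is a contradiction when $K$ is large.

If both $n_{11}+n_{01}$ and $n_{10}+n_{00}$ are at least $\nu/10$, then $\bv+j\be$ is possible, and the gain is $2\beta^2j$. Otherwise, after exchanging the outcome labels if necessary, $n_{11}+n_{01}<\nu/10$. The vector $\bv-j\bh_3$ then satisfies \eqref{e:possible}, because its two middle coordinates still exceed $n_{11}+n_{01}$. By \eqref{e:possible}, we have $v_{10}\le n-m+\nu/10$ and $v_{01}\le m+\nu/10$. Since $v_{10}+v_{01}\ge n-\nu/10$, it follows that $v_{10}\ge n-m-\nu/5$ and $v_{01}\ge m-\nu/5$. Using $\nu\le n/2$, we get
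\[
\bar g(\bv)\ge(1-\rho)^2+\rho^2-\tfrac1{10}=1-2\beta-\tfrac1{10}.
\]
By \eqref{e:quad}, the gain is $\beta j\,(2\bar g(\bv)-1+2\beta-j/n)\ge\beta j\,(\frac12-\frac15-\frac1{40})$. This proves \eqref{e:dominant}.

Now number the four types from $1$ to $4$, and write $v_{(i)}$, $g_{(i)}$, $\omega_i$ for their counts, scores, and frequencies. Type $1$ is a most frequent type. If it is $11$ or $00$, type $2$ is the next most frequent. Otherwise, type $2$ is the more frequent of $11$ and $00$. The first two types are never the pair $\{10,01\}$, so $|g_{(1)}-g_{(2)}|\ge\eta$. By \eqref{e:dominant}, the other two counts are at most $20v_{(2)}$. Consequently
\begin{equation}\label{e:sizes}
v_{(1)}\asymp n,\qquad v_{(2)}\asymp\sigma^2 .
\end{equation}

\medskip\noindent\emph{Step 2: The weights.}
Let $\lambda=\beta$ if the first two types are $11$ and $00$, and let $\lambda=0$ otherwise. Consider the comparison given by the right side of \eqref{e:submean} minus the left side. Its vectors lie in $\cP_k$, since the depth of $\bv$ is at least $2$. Here $\bu=\bv-(0,1,1,0)$, and $\gamma=2\beta^2+O(1/n)$ by \eqref{e:quad}.

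Set $\zeta=e^{i\theta}$, $x=e^{i(1-\rho)\phi}$, and $y=e^{-i\rho\phi}$. Then
\[
e^{i\omega_{ab}}=\zeta x^ay^{-b},\qquad \chi_{ab}:=\chi(\omega_{ab})=e^{-i\rho\theta-i\beta(a-b)\phi}\big(\rho\zeta x^a+(1-\rho)y^b\big).
\]
Expanding $Q=\lambda(\chi_{11}-\chi_{00})^2+\chi_{11}\chi_{00}-\chi_{10}\chi_{01}$ gives $Q=e^{-2i\rho\theta}P(\zeta,x,y)$, where
\[
P(\zeta,x,y)=\lambda\big(\rho\zeta(x-1)+(1-\rho)(y-1)\big)^2-\beta\zeta(x-1)(y-1).
\]
Regard $\zeta,x,y$ for a moment as independent points of the unit circle. Each is a product of integer powers of any three of the four monomials $\zeta x^ay^{-b}$. So $P$ is a trigonometric polynomial in $(\omega_1,\omega_2,\omega_3)$, with bounded degree and coefficients. Its gradient vanishes at the origin.

Moreover, $P$ vanishes identically on $\omega_1=\omega_2=0$. If the first two types are $11$ and $00$, this condition says that $\zeta=1$ and $x=y$, and we chose $\lambda=\beta$. In the other cases, the two types differ in exactly one coordinate, so $x=1$ or $y=1$, and we chose $\lambda=0$. Reducing the frequencies modulo $2\pi$ and integrating the gradient from $(0,0,\omega_3)$, we obtain
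\begin{equation}\label{e:Qbound}
|Q|\le C\big(\|\omega_1\|+\|\omega_2\|\big)\big(\|\omega_1\|+\|\omega_2\|+\|\omega_3\|\big).
\end{equation}

\medskip\noindent\emph{Step 3: High frequencies.}
Combine \eqref{e:decay}, \eqref{e:sizes}, and \eqref{e:Qbound} with the inequality $te^{-\kappa ut^2}\le Cu^{-1/2}$. Since every count exceeds $K\log^2q$, this gives
\[
|Q\,\Pi_{\bu}|\le\frac{C}{\sigma\sqrt K\log q}\exp\big(-\kappa n\|\omega_1\|^2-\kappa\sigma^2\|\omega_2\|^2\big).
\]
Let $\theta$ range over a period and $\phi$ over an interval of length one. Change variables to $(\omega_1,\omega_2)$. The Jacobian is $|g_{(1)}-g_{(2)}|\ge\eta$. We may let $\omega_1$ range over a period, and for fixed $\omega_1$, the variable $\omega_2$ ranges over an interval of length at most one. So the exponential has integral $O(n^{-1/2}\sigma^{-1})$.

We sum this over unit intervals, using $|H(\phi)|\le\pi/|\phi|$. The harmonic sum is $O(\log q)$, so the region $1\le|\phi|\le\pi q$ contributes $O(K^{-1/2}\sigma^{-2})$ to \eqref{e:compare}. By Lemma~\ref{l:central}, the whole comparison equals
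\[
\sigma^{-2}\Big(2\beta^2z\Phi'(z)+O(\sigma^{-1})+O(K^{-1/2})\Big).
\]
This is positive for large $K$. Hence \eqref{e:submean} holds, contrary to the maximality of $p(\bv)$.
\end{proof}

\section{Proofs for Section~\ref{s:ratio}}\label{a:ratio}

Here $\eta=\min(\rho,1-\rho)$. Constants may depend on $\alpha$ and $\rho$, and hence on $q$, but not on $K'$.

\subsection{Proof of Theorem~\ref{t:ratio}}

We first deduce the theorem from Lemma~\ref{l:line}.

\begin{proof}
Algorithm~\ref{alg:ratio} examines $O(1)$ slices, $O(1)$ lines in each slice, and $O(\log n)$ vectors on each line. This gives the stated cost. Step 1 is correct by Proposition~\ref{p:window}, and Step 2 tests only possible vectors, so no incompatible value is declared compatible.

Let $k\in\mathcal U$ be compatible. If $\bv^*_k$ is accepted, the algorithm detects this. If not, Proposition~\ref{p:max} places a maximizer of $p$ over $\cP_k$ on one of the examined lines and verifies the hypothesis of Lemma~\ref{l:line}. One of the tested vectors then has the same $p$-value, so it is accepted.
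\end{proof}

\subsection{Proof of Lemma~\ref{l:line}}

We need two lemmas. The first extends Lemma~\ref{l:central} to the whole integral.

\begin{lem}\label{l:step}
Let $K'$ be large. Let $\bv$ be more than $K'\log n$ steps from both ends of a line with step $\bh$, and suppose that $|D-z\sigma|\le B$, where $\sigma=\sigma(\bv)$. For either choice of sign, put $\gamma=\sigma^2(\bv\pm q\bh)-\sigma^2(\bv)$. Then $\sigma^2\ge\kappa K'\log n$, and
\[
p(\bv\pm q\bh)-p(\bv)=\gamma\,z\Phi'(z)\,\sigma^{-2}+O\big(|\gamma|\sigma^{-3}+\sigma^{-4}\big).
\]
\end{lem}

\begin{proof}
Call the type $ab$ \emph{active} if $h_{ab}\neq0$. Each active type has count at least $K'\log n$, and two of them have different scores. This gives the bound on $\sigma^2$. By Lemma~\ref{l:central} and periodicity, it remains to bound the contribution of $1\le\phi\le2\pi q-1$ to \eqref{e:compare}. In this region, $H$ and $Q$ are bounded.

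Suppose that $\bh\ne\bh_1$, so at least three types are active. If their frequencies all lie in $2\pi\Z$, then $\phi$ and $\rho\phi$ do too, which forces $\phi\in2\pi q\Z$. By compactness, at each point of our region some active type has $\|\omega_{ab}\|\ge\kappa$. Then \eqref{e:decay} gives $|\Pi_{\bu}|\le n^{-10}$ for large $K'$, and the contribution is $O(\sigma^{-4})$.

Now let $\bh=\bh_1$. The same argument disposes of everything outside the boxes
\[
|\theta|\le\delta,\qquad \phi=2\pi l+\phi',\qquad|\phi'|\le\delta\qquad(l=1,\dots,q-1),
\]
where $\delta$ is a small constant. Since $l\rho\notin\Z$, both $|\chi(\omega_{10})|$ and $|\chi(\omega_{01})|$ are at most $e^{-\kappa}$ on these boxes. So there is a constant $K_0$ such that $|\Pi_{\bu}|\le n^{-10}$ on the boxes whenever $v_{10}+v_{01}\ge K_0\log n$.

Assume that $v_{10}+v_{01}<K_0\log n$ and $K'\ge2K_0$. Put $\bu^\circ=(u_{11},0,0,u_{00})$. Its total is comparable to $n$, and
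\[
\sigma(\bu^\circ)\asymp\sigma,\qquad\bar g(\bu^\circ)-\bar g(\bu)=O(n^{-1}\log n)=O(\sigma^{-1}).
\]
We have $Q=\pm\big(\chi(\omega_{11})^q-\chi(\omega_{00})^q\big)$ and $\chi(\omega+2\pi)=e^{-2\pi i\rho}\chi(\omega)$. As $q\rho$ is an integer, $Q(\theta,\phi)=Q(\theta,\phi')$. By \eqref{e:H}, on each box
\[
HQ\,\Pi_{\bu}=\big(e^{iD'\phi'}E_++e^{-iD'\phi'}E_-\big)\,Q(\theta,\phi')\,\Pi_{\bu^\circ}(\theta,\phi'),
\]
where $E_+$ and $E_-$ are bounded constant multiples of
\[
e^{-ix_0\phi}\,\chi(\omega_{10})^{v_{10}}\chi(\omega_{01})^{v_{01}}\big/\sin(\phi/2q).
\]
These functions and their gradients are bounded, because $je^{-\kappa j}$ is bounded in $j$.

Apply \eqref{e:E1} and \eqref{e:E2} in the variables $(\theta,\phi')$, with $\psi$ and $r$ defined from $\bu^\circ$. Replace $E_\pm$ by their values $E_\pm^0$ at the center of the box. The integrand becomes
\[
-\tfrac12\big(e^{iD'\phi'}E^0_++e^{-iD'\phi'}E^0_-\big)\,\phi'\,(\gamma_{\bu^\circ}\phi'+\gamma'\psi)\,e^{-r^2/2}+O\big(\sigma^{-3}e^{-\kappa r^2}\big).
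\]
Here $\gamma_{\bu^\circ}$ is the sum in \eqref{e:gammau} with $\bar g(\bu^\circ)$ in place of $\bar g(\bu)$, so $\gamma_{\bu^\circ}=\gamma+O(\sigma^{-1})$. Extend the integral of the main term to the plane, at a cost of $O(e^{-\kappa\sigma^2})$. The term containing $\gamma'$ is odd in $\psi$ and drops out. By \eqref{e:volume}, the rest contributes $O(|\gamma|\sigma^{-3}+\sigma^{-4})$.
\end{proof}

When the arms are equal, the lines with step $\bh_1$ can be too flat for Lemma~\ref{l:step} to locate the maximum. For them we use an exact inequality.

\begin{lem}\label{l:balanced}
Let $n=2m$. If $v_{11}\ge v_{00}+2$, then $p(\bv-2\bh_1)\ge p(\bv)$. If $v_{00}\ge v_{11}+2$, then $p(\bv+2\bh_1)\ge p(\bv)$.
\end{lem}

\begin{proof}
Give subject $i$ the sign $2Z_i-1$. Then $X=4W$ is the sum of the signs of type $11$ minus the sum of the signs of type $00$. The distribution of $X$ is symmetric. Both $X$ and the integer $d=4D$ have the parity of $v_{11}+v_{00}$. If $d\le1$, all the $p$-values in question equal one, so let $d\ge2$.

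Fix $c=v_{10}+v_{01}$. Let $F(a,b)$ be the number of balanced assignments with $X\ge d$ when $(v_{11},v_{00})=(a,b)$. Since $F(a,b)=F(b,a)$, it suffices to show that $F(a+2,b)\le F(a,b+2)$ for $a\ge b$.

Let $f_a(x)$ be the number of sequences of $a$ signs with sum $x$. Let $N_{a,b}(y,h)$ be the number of sign vectors on groups of sizes $a,b,c$ that have $X=y$ and total sum $h$. We claim that
\begin{equation}\label{e:mlr}
N_{a,b}(y,h)\ge N_{a,b}(y,-h)\qquad\text{if $y,h\ge0$ and $a-b$ is even and nonnegative.}
\end{equation}
With $G(w)=f_a(\frac{w+y}2)f_b(\frac{w-y}2)$, the difference of the two sides is
\[
\sum_{w>0}\big(G(w)-G(-w)\big)\big(f_c(w-h)-f_c(w+h)\big).
\]
The second factor is nonnegative, by the unimodality of binomial coefficients. The ratio $f_b(x)/f_{b+2}(x)$ is proportional to $(b+2)^2-x^2$, so $f_b/f_a$ is nonincreasing in $|x|$ on the support of $f_a$. Since $|w-y|\le w+y$, the first factor is also nonnegative. This proves \eqref{e:mlr}.

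If $a-b$ is even, we split according to the signs of the two subjects whose type changes. This gives
\[
F(a+2,b)-F(a,b+2)=\sum_{y\in\{d-2,\,d\}}\big(N_{a,b}(y,-2)-N_{a,b}(y,2)\big)\le0 .
\]
If $a-b$ is odd, we change one subject at a time. For $(a',b')=(a+1,b)$ and for $(a',b')=(a,b+1)$,
\[
F(a'+1,b')-F(a',b'+1)=N_{a',b'}(d-1,-1)-N_{a',b'}(d-1,1)\le0 .
\]
Adding these two inequalities finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:line}]
Let $\bh$ be the step of $\cL$. Suppose first that $\rho=\frac12$ and $\bh=\bh_1$. The peak then minimizes $|v_{11}-v_{00}|$ on $\cL$. Lemma~\ref{l:balanced} moves a maximizer toward the peak, two steps at a time, until it is at most two steps away.

In all other cases, suppose that $\bv$ is more than $K'\log n$ steps from both ends. We have $p(\bv\pm q\bh)\le p(\bv)$. For large $K'$, Lemma~\ref{l:step} shows that $\sigma=\sigma(\bv)$ is large and that
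\[
\sigma^2(\bv\pm q\bh)-\sigma^2(\bv)\le C\sigma^{-2}
\]
for both signs. By \eqref{e:quad}, this excludes $\bh=\be$, and for $\bh=\bh_i$ it gives
\begin{equation}\label{e:close}
|\bar g(\bv)-\mu_i|\le C\sigma^{-2}.
\end{equation}

The number $\mu_i$ is not one of the scores $0,\rho,1-\rho,1$. For $i=1$, this holds because $\rho\ne\frac12$. For $i=2,3$, equality would force $\rho^2=\frac12$ or $(1-\rho)^2=\frac12$, and $\rho$ is rational. By \eqref{e:close}, $\bar g(\bv)$ is therefore at distance at least $\kappa$ from every score, so $\sigma^2\ge\kappa n$. Using \eqref{e:close} again gives $|\bar g(\bv)-\mu_i|\le C/n$. Each step changes $\bar g$ by $1/n$, and the peak minimizes $|\bar g-\mu_i|$. Hence $\bv$ is within $O(1)$ steps of the peak.
\end{proof}

\section{Proofs for Section~\ref{s:general}}\label{a:general}

We prove the two theorems assuming Lemma~\ref{l:batch}, and then prove the lemma.

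\subsection{Proof of Theorem~\ref{t:general}}

\begin{proof}
Let $k\in\mathcal U$ be compatible. Either $\bv^*_k$, which has depth zero, is accepted, or Proposition~\ref{p:max} gives an accepted vector of depth at most $K\log^2q$. In both cases the algorithm finds an accepted vector. Together with Proposition~\ref{p:window}, this shows that the output is $\cI$. Since $|\mathcal U|=O(1)$ and $q\le n$, there are $O(\log^2n)$ lines, and each costs $O(n\log^4n)$ operations.
\end{proof}

\subsection{Proof of Theorem~\ref{t:uniform}}

\begin{proof}
Let $n=2m$. If $\bv$ has depth at least $2$, then $\bv+\be$ is possible, and $p(\bv+\be)\ge p(\bv)$ by Lemma~\ref{l:acl}. So the lines of orders $0$ and $1$ decide whether $k$ is compatible, at a cost of $O(n\log^4n)$. By Lemmas \ref{l:interval} and \ref{l:acl}, the compatible values form an interval containing $nT$. A binary search on each side of $nT$, as in \cite{ACL25}, proves the first claim.

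For the second claim, assume by symmetry that $\rho\le\frac12$. It suffices to find the smallest and largest compatible values $k\ge nT$, since the values $k\le nT$ are handled by exchanging the outcome labels. Let $\cL_k\subset\cP_k$ be the line on which $v_{11}+v_{01}=n-n_{00}$.

We use a coupling from \cite[Lemma A.3]{LD16}. Suppose that $\bv\in\cP_k\setminus\cL_k$ is accepted and that $k-1\ge nT$. In a table with count vector $\bv$ that agrees with the data, some subject in the observed treatment arm has control outcome $0$. Change this outcome to $1$. The new table lies in $\cP_{k-1}$. The variable $W$ changes by $\rho(Z_i-\rho)$, which is at most $\beta$ in absolute value, and $D$ decreases by $\beta$. So the new table is accepted.

Compute $p$ on all the lines $\cL_k$ with $k\ge nT$ and on the whole slice $k=\lceil nT\rceil$. This involves $O(n)$ lines. Let $\mathcal K$ be the set of $k$ for which an accepted vector is found. By the coupling, if we descend from any compatible $k\ge nT$, we pass through compatible values until we reach $\mathcal K$. If $\mathcal K$ is empty, there is thus no compatible $k\ge nT$. Otherwise the smallest is $\min\mathcal K$, and the compatible values $k\ge\max\mathcal K$ form an interval. A binary search finds its upper end by examining $O(\log n)$ whole slices, each a union of $O(n)$ lines.
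\end{proof}

\subsection{Proof of Lemma~\ref{l:batch}}

We begin with the recurrence. For $a,b\in\Z^4$ and $x\in\Z$, define
\[
w(x)=\prod_{i=1}^4\frac1{(a_i+x)!\,(b_i-x)!},\qquad
M(a,b)=\sum_xw(x)\,(1,x,x^2)^{\mathsf T},\qquad L=\sum_{i=1}^4(a_i+b_i),
\]
with $1/j!=0$ for $j<0$. Call $(a,b)$ \emph{live} if $a_i+b_l\ge0$ for all $i$ and $l$. This holds exactly when $w$ is not identically zero.

\begin{lem}\label{l:recurrence}
Suppose that $L\ne0$. Decreasing $a_i$ by one multiplies $M(a,b)$ by a $3\times3$ matrix whose entries are fixed polynomials in $(a,b)$ divided by $L$. Its determinant is $L^{-1}\prod_l(a_i+b_l)$. The same holds for decreasing $b_l$ by one, with determinant $L^{-1}\prod_i(a_i+b_l)$.
\end{lem}

\begin{proof}
The identity $j/j!=1/(j-1)!$ holds for all integers $j$. It gives
\[
w(x)\prod_i(a_i+x)=w(x-1)\prod_i(b_i-x+1).
\]
Summing over $x$ shows that $\sum_xw(x)R(x)=0$, where $R(x)=\prod_i(a_i+x)-\prod_i(b_i-x)$. This is a cubic with leading coefficient $L$. So the functional $f\mapsto\sum_xw(x)f(x)$ is defined on $\mathbb Q[x]/(R)$, and $M(a,b)$ lists its values on the basis $1,x,x^2$.

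Decreasing $a_i$ multiplies $w(x)$ by $a_i+x$. The required matrix is therefore the transpose of the matrix of multiplication by $a_i+x$ on $\mathbb Q[x]/(R)$. Its determinant is the product of $a_i+\xi$ over the roots $\xi$ of $R$. This equals $-R(-a_i)/L=L^{-1}\prod_l(a_i+b_l)$. Decreasing $b_l$ multiplies $w(x)$ by $b_l-x$, and the determinant is then $R(b_l)/L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:batch}]
Exchanging the arms if necessary, assume that $\rho\le\frac12$. If $D=0$, then $p=1$ on the line. Otherwise $p=\P(W\ge D)+1-\P(W>-D)$. By \eqref{e:W}, each of these two events has the form $\{S_1\ge t(S_0)\}$. Here $t\colon\Z\to\Z$ is obtained by rounding an affine function of slope $\rho/(1-\rho)\le1$, so $t(s+1)-t(s)\in\{0,1\}$. The function $t$ is the same at all points of the line.

Fix such a $t$. For any count vector $\bv$ with total $n$, possible or not, let $F(\bv)$ be the number of assignments with $m$ treated subjects and $S_1\ge t(S_0)$. We must compute $F$ on the line.

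\medskip\noindent\emph{Step 1: Reduction to sums along a path.}
For a count vector $\bu$ with total $n-1$, let $N_{\bu,\ell}(s_1,s_0)$ be the number of ways to treat $\ell$ of its subjects so that $(S_1,S_0)=(s_1,s_0)$. Single out one of the $n$ subjects, and let $\bu$ count the others. Changing that subject's treatment outcome from $0$ to $1$ increases $F$ by the first sum below. Changing its control outcome from $0$ to $1$ decreases $F$ by the second:
\begin{equation}\label{e:flux}
\sum_sN_{\bu,m-1}\big(t(s)-1,s\big),\qquad
\sum_s\big(t(s+1)-t(s)\big)\,N_{\bu,m}\big(t(s),s\big).
\end{equation}
One step $\bh$ along a line consists of at most four such changes or their reverses, and the same sequence of changes can be used at every step. Hence the successive differences of $F$ are obtained from $O(1)$ problems of the following form: evaluate one of the sums \eqref{e:flux} at $\bu=\bu_0+j\bh$ for all $0\le j\le J$, where $J\le n$.

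The value of $F$ at the first point of the line is obtained in the same way. We know $F(0,0,0,n)$, which is $0$ or $\binom nm$. Any count vector is reached from $(0,0,0,n)$ along three progressions, with steps $(1,0,0,-1)$, $(0,1,0,-1)$, and $(0,0,1,-1)$.

\medskip\noindent\emph{Step 2: The terms.}
Suppose that $x$ subjects of type $11$ are treated. Given $\ell$, $s_1$, and $s_0$, the eight counts of subjects by type and arm are $a_i+x$ and $b_i-x$, where
\begin{align*}
a&=(0,\ \ s_0-u_{11},\ \ u_{10}-s_1,\ \ \ell-s_1+s_0-u_{11}-u_{01}),\\
b&=(s_1,\ \ u_{11},\ \ u_{11}+u_{01}-s_0,\ \ u_{00}-a_4).
\end{align*}
In order, the $a_i+x$ count treated $11$, control $01$, control $10$, and treated $00$. The $b_i-x$ count treated $10$, control $11$, treated $01$, and control $00$. Thus $L=n-1$, and
\begin{equation}\label{e:copas}
N_{\bu,\ell}(s_1,s_0)=u_{11}!\,u_{10}!\,u_{01}!\,u_{00}!\,\sum_xw(x),
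\end{equation}
which is a formula of Copas \cite{Cop73}. We tabulate the factorials once.

In our problem, $s_0=s$, and $s_1$ is $t(s)$ or $t(s)-1$. Write $M_s(j)$ for the corresponding vector $M(a,b)$. For fixed $j$, each sum $a_i+b_l$ is a constant plus one of
\[
0,\quad\pm s_1,\quad\pm s_0,\quad\pm(s_0+s_1),\quad\pm(s_0-s_1).
\]
Each of these is monotone in $s$ and changes by at most $2$ when $s$ increases by one. So the live values of $s$ form an interval $[s_j^-,s_j^+]\subset[0,n-1]$, which bisection finds in $O(\log n)$ operations. Terms outside this interval vanish, and if the interval is empty the sum is zero.

Since $s_j^--1$ is not live, some $a_i+b_l$ is at most $1$ at $s=s_j^-$. There $w$ has at most two nonzero values. Hence $M_{s_j^-}(j)$ can be computed in $O(1)$ operations.

\medskip\noindent\emph{Step 3: A nonsingular recurrence.}
Passing from $s$ to $s+1$ changes each coordinate of $(a,b)$ by $0$ or $\pm1$, in a way that does not depend on $j$. Carry out all the increases first, one at a time, and then the decreases. Throughout, $L$ is at least $n-1$ and does not depend on $j$.

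By Lemma~\ref{l:recurrence}, a decrease multiplies $M$ by a matrix, and an increase multiplies it by the inverse of the matrix at the increased point. If we start from a live point, each increase leads to another live point, at which all four factors of the relevant determinant are at least one. So all the inverses exist.

Append to $M_s(j)$ a fourth coordinate that holds the partial sum of \eqref{e:flux} up to $s$, without the factorials in \eqref{e:copas}. Call the result $Y_s(j)$. Since $(a,b)$ is affine in $j$, we have shown that
\[
Y_{s+1}(j)=\frac{A_s(j)}{d_s(j)}\,Y_s(j)\qquad\text{and}\qquad d_s(j)\ne0\qquad\text{for }s_j^-\le s<s_j^+ .
\]
Here $d_s$ is a polynomial in $j$, and $A_s$ is a $4\times4$ matrix of polynomials in $j$. Their degrees are bounded, and their coefficients can be found in $O(1)$ operations for each $s$.

\medskip\noindent\emph{Step 4: Simultaneous evaluation.}
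We use two facts from \cite[Chapters 8 and 10]{GG13}. Two polynomials over $\mathbb Q$ of degree at most $y$ can be multiplied in $O(y\log y\log\log y)$ operations. One such polynomial can be evaluated at $y$ points in $O(y\log^2y\log\log y)$ operations. In particular, if $y=O(n)$, evaluation at $y'$ points takes $O((y+y')\log^3n)$ operations.

For each dyadic block of indices $s$ in $[0,n-1]$, form the ordered product of the $A_s$ and the product of the $d_s$, by combining the results for the two halves of the block. A block of length $y$ gives polynomials of degree $O(y)$. The total cost is $O(n\log^3n)$.

For each $j$, split $[s_j^-,s_j^+)$ into $O(\log n)$ dyadic blocks. For each block, evaluate its polynomials at all the $j$ that use it. The lengths of all blocks sum to $O(n\log n)$, and so do their numbers of evaluation points. These evaluations therefore cost $O(n\log^4n)$.

Finally, for each $j$, apply its $O(\log n)$ evaluated matrices in order to $Y_{s_j^-}(j)$, and divide by the evaluated denominators. These are nonzero by Step 3. The fourth coordinate of the result, multiplied by the factorials in \eqref{e:copas}, is the required sum.
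\end{proof}

\end{document}
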